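# Directional regularity: What finitely many transects reveal about a hidden smooth direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothest direction of an anisotropic random field is usually inferred from increments along other, rougher directions. We ask how much smoothness these increments guarantee. Suppose that, along finitely many directions spanning $\mathbb R^d$, the mean squared increments are of order $\Delta^{2H}$, with relative remainder $O(\Delta^\beta)$, $0<\beta\le 2-2H$. Suppose also that the leading constants are compatible with a fixed, unobserved smoother direction $u$. We determine all the values that a spatially constant regularity along $u$ can take. If $u$ is coplanar with three of the observed directions, they form the interval $[H,1)$ with the band $(1/2,\,2H/(2-\beta))$ removed. Otherwise they fill $[H,1)$. The exclusion of the band requires neither stationarity nor Gaussianity. In the plane, two directions thus never certify anisotropy, and three do so exactly when $H>1/2$. For $N$ self-similar Gaussian surfaces on a fixed design, with known $H>1/2$ and known noise level, the minimax separation rate for testing the existence of a smooth direction is $N^{-H/2}$.

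**Résumé**

Nous étudions la régularité d'un champ aléatoire dans une direction fixe $u$ non observée. Le long d'un nombre fini de directions engendrant $\mathbb R^d$, les accroissements quadratiques moyens sont supposés d'ordre $\Delta^{2H}$, avec un reste relatif $O(\Delta^\beta)$, $0<\beta\le2-2H$, et des constantes compatibles avec $u$. Si $u$ est coplanaire avec trois de ces directions, les valeurs possibles d'une régularité constante selon $u$ forment l'intervalle $[H,1)$ privé de la bande $(1/2,\,2H/(2-\beta))$. Sinon, elles remplissent $[H,1)$. Dans un modèle gaussien autosimilaire à plan d'observation fixe, avec $H>1/2$ et niveau de bruit connus, la vitesse minimax du test associé est $N^{-H/2}$.

## 1 Introduction

### 1.1 Motivation

Rates of convergence in functional data analysis are governed by the regularity of the underlying process, and for surfaces this regularity may depend on the direction. Kassi and Wang (2024) observe that a surface has at most one direction $u$ that is smoother than the others. They propose to estimate $u$ and to accelerate smoothing by a change of basis. On a grid, increments along $u$ itself are generally unavailable, so they recover $u$ from increments along the coordinate axes.

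The standard example shows how this works. Let $(n,u)$ be an orthonormal basis of $\mathbb R^2$. Let $B_1,B_2$ be independent fractional Brownian motions with indices $H<H_u$, and put $X(t)=B_1(\langle t,n\rangle)+B_2(\langle t,u\rangle)$. Along a line, or *transect*, with direction $v$,

$$\mathbb E\{X(t+\Delta v)-X(t)\}^2=|\langle v,n\rangle|^{2H}\Delta^{2H}+|\langle v,u\rangle|^{2H_u}\Delta^{2H_u}.\tag{1}$$

The first term locates $u$. The second has relative size $\Delta^\beta$, where $H_u=H+\beta/2$.

Here anisotropy is assumed and the expansion is deduced. A practitioner needs the converse. *If the observed transects behave as though $u$ were a smoother direction, how smooth must the process actually be along $u$?*

Theorem 1 gives the exact set of possibilities, in every dimension and for every finite spanning set of transect directions. It involves the exponent

$$H^*=\frac{2H}{2-\beta}.$$

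In the plane, with three or more directions, either $H_u\le1/2$ or $H_u\ge H^*$, and the only other constraint is $H_u\ge H$. For example, if $H=0.4$ and $\beta=1$, the additive model (1) suggests $H_u=0.9$, whereas the possible values are exactly $[0.4,0.5]\cup[0.8,1)$. If $H>1/2$, the lower interval disappears. The effective smoothness $(1/H+1/H_u)^{-1}$ after the change of basis is then at least $2H/(4-\beta)$, against the isotropic value $H/2$.

The dichotomy between one exceptional direction and all the others goes back, for stationary surfaces, to Davies and Hall (1999); see also Bonami and Estrade (2003). Because the exponents of transects say so little, Biermé and Richard (2008) use Radon transforms instead, while Richard (2016, 2018) tests and estimates the dependence of the leading constants on the direction. Tests based on finitely many lags, such as those of Guan et al. (2004) and Gierse and Fried (2026), address rotation invariance, which can fail without any direction being smoother. Kassi et al. (2023) extract a second exponent from the second term of an assumed expansion along the axes. To our knowledge, no earlier result derives extra regularity in an unobserved direction from transect expansions alone, or exhibits a forbidden band. The classical ingredients of our proofs are credited where they appear.

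## 2 Methodology

### 2.1 Data setting

Let $\mathcal T\subset\mathbb R^d$ be open, with $d\ge2$. Let $X$ be a square integrable process on $\mathcal T$ that is continuous in quadratic mean. Independent copies are observed on a common design:

$$Y^{(j)}(t_m)=X^{(j)}(t_m)+e^{(j)}_m,\qquad 1\le j\le N,\quad 1\le m\le M.\tag{2}$$

The errors are independent, centered, of variance $\sigma^2$, and independent of the $X^{(j)}$. For pairs of design points, replication gives access to

$$\theta(t,x)=\mathbb E\{X(t+x/2)-X(t-x/2)\}^2.$$

All our results except Theorem 2 concern this population quantity. For compact $K\subset\mathcal T$ and small $x$, we write $\Theta_K(x)=\int_K\theta(t,x)\,dt$. Every expansion as $\Delta\downarrow0$ is understood to be uniform for $t$ in compact subsets of $\mathcal T$.

### 2.2 Problem formulation

We use the notion of Kassi and Wang (2024), with exponents that do not vary over the domain.

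**Definition 1.** *The process $X$ has regularity $H_v\in(0,1)$ along the unit vector $v$ if $\Delta^{-2H_v}\theta(t,\Delta v)\to L_v(t)\in(0,\infty)$. It is isotropic if it has the same regularity along every $v$.*

Throughout, $V$ is a finite set of pairwise non-parallel unit vectors spanning $\mathbb R^d$. The unit vector $u$ is parallel to none of them, and $P$ is the orthogonal projection onto $u^\perp$. We fix $0<H<1$ and $0<\beta\le2-2H$, so that $H<H^*\le1$.

**Definition 2.** *We write $X\in\mathcal C(V,u,H,\beta)$ if*

$$\theta(t,\Delta v)=L(t,Pv)\,\Delta^{2H}+O(\Delta^{2H+\beta}),\qquad v\in V,\tag{3}$$

*for a function $L$ such that $L(t,cx)=|c|^{2H}L(t,x)>0$ for all real $c\ne0$ and all nonzero $x\in u^\perp$.*

In the plane, the leading constant in (3) is $L(t,n)|\langle v,n\rangle|^{2H}$, as in (1). The leading constants must have the form (3) whenever $X$ is smoother along $u$. Indeed, the increments over $\Delta v$ and $\Delta Pv$ differ by two increments along $u$, which are then negligible.

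We call $u$ *bracketed* if some two-dimensional subspace contains $u$ and three elements of $V$. In the plane, this just means $\#V\ge3$.

The next lemma makes spectral arguments available without stationarity.

**Lemma 1.** *For every real $\chi\in C_c^\infty(\mathcal T)$ there is a finite positive measure $F$ on $\mathbb R^d$ such that, as $x\to0$,*

$$\Theta(x):=\int(1-\cos\langle x,\xi\rangle)\,F(d\xi)=\int\chi^2(t)\,\theta(t,x)\,dt+O(|x|^2).$$

*The function $\Theta^{1/2}$ is even and subadditive.*

### 2.3 Estimating equations

The following bound is the main step. It does not assume that $X$ has a regularity along $u$.

**Proposition 1.** *Let $X\in\mathcal C(V,u,H,\beta)$, with $u$ bracketed. Suppose either that $H>1/2$, or that there is $h>1/2$ such that $\Theta_K(\Delta u)=O(\Delta^{2h})$ for every compact $K$. Then, for every compact $K$,*

$$\Theta_K(\Delta u)=O(\Delta^{2H^*}).$$

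In the plane, adding one diagonal to the axes therefore gives an equation that decides whether a smoother direction exists.

**Corollary 1.** *Let $d=2$, $H>1/2$ and $(w_1,w_2,w_3)=(e_1,e_2,e_1+e_2)$, where $(e_1,e_2)$ is the canonical basis. Suppose that*

$$\theta(t,\Delta w_i)=L(t)(\rho_i\Delta)^{2H}+O(\Delta^{2H+\beta}),\qquad i=1,2,3,$$

*with $L>0$ and constants $\rho_i>0$. There is a unit vector $u$ with $\Theta_K(\Delta u)=o(\Delta^{2H})$ for all compact $K$ if and only if*

$$\rho_3=|\rho_1+\varsigma\rho_2|\quad\text{for some }\varsigma\in\{-1,1\}.\tag{4}$$

*In that case $u=\pm(\cos\alpha,\sin\alpha)$ with $\tan\alpha=-\varsigma\rho_1/\rho_2$, and $\Theta_K(\Delta u)=O(\Delta^{2H^*})$.*

The relation $|\tan\alpha|=\rho_1/\rho_2$ is the estimating equation of Kassi and Wang (2024). Equation (4) supplies the missing sign and certifies that the angle is meaningful. For exactly self-similar fields with stationary increments, the criterion reduces to the equality case of Minkowski's inequality in $L^{2H}$.

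### 2.4 Identification issues

We call *variogram* a function $\int(1-\cos\langle x,\xi\rangle)F(d\xi)$, where $F$ is a positive measure integrating $1\wedge|\xi|^2$. Every variogram equals $\theta(t,x)$ for a centered Gaussian field with stationary increments and $X(0)=0$. For $0<q<2$, the functions $|\langle x,\omega\rangle|^q$ and their positive mixtures are variograms.

The obstacle to certification is a component that is rough along $u$, but whose transects along $V$ look as if it did not vary along $u$.

**Lemma 2.** *Let $0<q<2$, and suppose that $q\le1$ or that $u$ is not bracketed. Then there is a variogram $g$, homogeneous of degree $q$, such that $g(u)>0$, and such that $g(w)=g(w')$ whenever $w,w'$ are multiples of elements of $V$ with $Pw=Pw'$.*

For $d=2$ and $q=1$, with $\varepsilon$ small, one can take

$$g(x)=\tfrac12|\langle x,n+\varepsilon u\rangle|+\tfrac12|\langle x,n-\varepsilon u\rangle|=\max\{|\langle x,n\rangle|,\ \varepsilon|\langle x,u\rangle|\}.$$

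This case is relevant to the simulations of Kassi and Wang (2024), which use model (1) with $H=1/2$. Replacing $B_1(\langle t,n\rangle)$ by a field with variogram $g$ makes the process isotropic. Yet it changes no mean squared increment whose direction lies outside a thin cone around $u$.

## 3 Theoretical Properties

Let $\mathcal I$ be the set of values of $H_u$ over all processes in $\mathcal C(V,u,H,\beta)$ that have a regularity along $u$.

**Theorem 1.** *For every $d\ge2$, $0<H<1$ and $0<\beta\le2-2H$,*

$$\mathcal I=\begin{cases}[H,1)\setminus\left(\dfrac12,\ \dfrac{2H}{2-\beta}\right)&\text{if $u$ is bracketed,}\\[3mm] [H,1)&\text{otherwise,}\end{cases}$$

*where the removed interval is empty if $H^*\le1/2$. Every value in $\mathcal I$ is attained by a Gaussian field with stationary increments that has regularity $H$ along every $v\ne\pm u$ and satisfies (3) with $L(t,x)=|x|^{2H}$.*

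Thus (3) rules out isotropy if and only if $u$ is bracketed and $H>1/2$. Once $u$ is bracketed, further transects do not shrink $\mathcal I$. For $d\ge3$, the bracketed directions lie in finitely many planes, so almost every $u$ escapes certification.

We now turn to the statistical cost of checking the leading constants. Take $d=2$ in model (2), with Gaussian errors, known $\sigma>0$, and a fixed design containing three non-collinear points. Let $X$ be centered Gaussian, with $X(0)=0$ and variogram

$$\theta_\mu(x)=\int_{\mathbb S}|\langle x,\omega\rangle|^{2H}\mu(d\omega),\qquad\mu(\mathbb S)\le1.$$

Here $H$ is known and $\mu$ is an unknown positive measure on the unit circle $\mathbb S$. Put $\ell(\mu)=\min_{v\in\mathbb S}\theta_\mu(v)$. If $\ell(\mu)=0$, the field is constant along some direction. If $\ell(\mu)>0$, it is isotropic. Define

$$\mathcal R_N(\delta)=\inf_\psi\Big\{\sup_{\ell(\mu)=0}\mathbb P_\mu(\psi=1)+\sup_{\ell(\mu)\ge\delta}\mathbb P_\mu(\psi=0)\Big\},\qquad\delta>0,$$

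where the infimum runs over all tests.

**Theorem 2.** *In this model, the following hold.*

*(i) If $H>1/2$, then $\mathcal R_N(\delta_N)\to0$ when $N^{H/2}\delta_N\to\infty$, and $\mathcal R_N(\delta_N)\to1$ when $N^{H/2}\delta_N\to0$. The rate is attained by a test that uses three design points.*

*(ii) If $H\le1/2$, there is $\delta_0>0$, depending on $H$ and the design, such that $\mathcal R_N(\delta_0)=1$ for all $N$.*

We do not treat spatially varying directions, the estimation of $\beta$, or testing with unknown $H$.

## 4 Proofs

We write $p=2H$, so that $p+\beta\le2$. The positive constants $c$ and $C$ may change from line to line.

### 4.1 Proof of Lemma 1

Let $Z=\chi X$, extended by zero. This is a continuous, compactly supported function with values in $L^2(\mathbb P)$. Put

$$\Theta(x)=\int\mathbb E\{Z(t+x/2)-Z(t-x/2)\}^2dt.$$

Plancherel's theorem gives the spectral representation, with $F(d\xi)=2(2\pi)^{-d}\,\mathbb E|\widehat Z(\xi)|^2d\xi$. The triangle inequality and translation invariance give subadditivity.

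Write $\chi_\pm$ and $X_\pm$ for the values at $t\pm x/2$. For small $x$, all the points that contribute lie in a fixed compact subset of $\mathcal T$. We have

$$(\chi_+X_+-\chi_-X_-)^2=\chi_+\chi_-(X_+-X_-)^2+(\chi_+-\chi_-)(\chi_+X_+^2-\chi_-X_-^2).$$

The product $\chi_+\chi_-$ is smooth and even in $x$, so it equals $\chi^2(t)+O(|x|^2)$. The first term therefore contributes $\int\chi^2(t)\theta(t,x)\,dt+O(|x|^2)$. After changes of variables, the second contributes

$$\int\mathbb E\{X^2(t)\}\,\chi(t)\{2\chi(t)-\chi(t+x)-\chi(t-x)\}\,dt=O(|x|^2).\qquad\square$$

### 4.2 Proof of Proposition 1

Choose $\chi$ equal to one on $K$, and take $\Theta$ and $F$ from Lemma 1.

*Step 1: preliminary bounds.* By (3), we have $\Theta(rv)=O(|r|^p)$ for $v\in V$. Since $V$ spans $\mathbb R^d$, subadditivity and boundedness give

$$\Theta(x)\le C|x|^p,\qquad x\in\mathbb R^d.\tag{5}$$

This bound does not use bracketing. If $|\xi|>1/\tau$, then for some coordinate $i$ the average of $1-\cos r\xi_i$ over $0<r<2\sqrt d\,\tau$ is at least $1/2$. Hence

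$$F(|\xi|>1/\tau)\le C\tau^p,\qquad\tau>0.\tag{6}$$

If $H>1/2$, then (5) gives the second hypothesis with $h=H$. In either case,

$$\int|\langle\xi,u\rangle|\,F(d\xi)=\frac2\pi\int_0^\infty\Theta(ru)\,\frac{dr}{r^2}<\infty.\tag{7}$$

If $p+\beta\le1$, then $H^*\le p/(1+p)<1/2<h$ and there is nothing to prove. We assume from now on that $p+\beta>1$.

*Step 2: cancelling the leading terms.* Since $u$ is bracketed, there are a unit vector $n\perp u$ and numbers $a_1<a_2<a_3$ such that each $w_i=n+a_iu$ is a multiple of an element of $V$. Define $\lambda\in(0,1)$ by $a_2=\lambda a_1+(1-\lambda)a_3$, and put

$$D(r)=\lambda\Theta(rw_1)+(1-\lambda)\Theta(rw_3)-\Theta(rw_2).$$

The three vectors have the same projection $n$, so the leading terms in (3) cancel. As $\Theta$ is bounded,

$$|D(r)|\le Cr^{p+\beta},\qquad r>0.\tag{8}$$

For $f\in C^2(\mathbb R)$ and $s_i=\langle\xi,w_i\rangle$, define $Jf(\xi)=\lambda f(s_1)+(1-\lambda)f(s_3)-f(s_2)$. The error formula for linear interpolation gives

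$$Jf(\xi)=\tfrac12\lambda(1-\lambda)(a_3-a_1)^2\langle\xi,u\rangle^2f''(s)\tag{9}$$

for some $s$ between $s_1$ and $s_3$. With $f_r(s)=1-\cos rs$, we obtain

$$D(r)=\int Jf_r\,dF,\qquad|Jf_r(\xi)|\le C\min\{1,r^2\langle\xi,u\rangle^2\}.\tag{10}$$

*Step 3: a convex superposition.* For $\tau>0$, let

$$\Psi_\tau(s)=\int_0^\infty f_r(s)\,e^{-r/\tau}\frac{dr}{r^2},\qquad\text{so that}\qquad\Psi_\tau''(s)=\frac{\tau}{1+\tau^2s^2}.$$

By (10), $\int_0^\infty|Jf_r(\xi)|\,r^{-2}dr\le C|\langle\xi,u\rangle|$, which is $F$-integrable by (7). This is the point where the threshold $1/2$ is needed. Fubini's theorem and (8) now give

$$\int J\Psi_\tau\,dF=\int_0^\infty D(r)\,e^{-r/\tau}\frac{dr}{r^2}\le C\tau^{p+\beta-1}.$$

By (9), $J\Psi_\tau$ is nonnegative everywhere, and it is at least $c\tau\langle\xi,u\rangle^2$ when $|\xi|\le1/\tau$. Therefore

$$\int_{|\xi|\le1/\tau}\langle\xi,u\rangle^2F(d\xi)\le C\tau^{p+\beta-2}.\tag{11}$$

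*Step 4: conclusion.* Split the integral defining $\Theta(\Delta u)$ at $|\xi|=1/\tau$. By (6) and (11),

$$\Theta(\Delta u)\le C\Delta^2\tau^{p+\beta-2}+C\tau^p.$$

The choice $\tau=\Delta^{2/(2-\beta)}$ gives $\Theta(\Delta u)\le C\Delta^{2H^*}$. Finally, $\Theta_K(\Delta u)\le\Theta(\Delta u)+O(\Delta^2)$ and $H^*\le1$. $\square$

### 4.3 Proof of Corollary 1

If (4) holds, then $\rho_i=|\langle w_i,b\rangle|$ for $i=1,2,3$, where $b=(\rho_1,\varsigma\rho_2)$. A unit vector $u\perp b$ is parallel to no $w_i$, and (3) holds for it. Proposition 1 applies.

Conversely, let $u$ have the stated property, and let $n\perp u$ be a unit vector. Apply Lemma 1 with $\chi\not\equiv0$, and put $\Lambda=\int\chi^2L>0$. By subadditivity,

$$\big|\Theta(\Delta w_i)^{1/2}-\Theta(\Delta\langle w_i,n\rangle n)^{1/2}\big|\le\Theta(\Delta\langle w_i,u\rangle u)^{1/2}=o(\Delta^H).$$

Hence $\Theta(\Delta\langle w_i,n\rangle n)\sim\Lambda(\rho_i\Delta)^p$. It follows that $\langle w_i,n\rangle\ne0$ and that $\rho_i/|\langle w_i,n\rangle|$ does not depend on $i$. Thus $n$ is proportional to $(\rho_1,\varsigma\rho_2)$ for a sign $\varsigma$ satisfying (4). This sign is unique because $\rho_1,\rho_2>0$. $\square$

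### 4.4 Proof of Lemma 2

Choose pairwise non-parallel unit vectors $n_1,\dots,n_k\in u^\perp$ and finite nonempty sets $A_j\subset\mathbb R$ such that the elements of $V$ are, up to scalar factors, the vectors $n_j+au$ with $a\in A_j$. We need $g(n_j+au)$ to be independent of $a\in A_j$. Note that $u$ is bracketed exactly when some $A_j$ has at least three elements.

*The case $q\le1$.* There is a finite positive measure $\nu$ on $[-1,1]$, not a point mass, such that

$$\int|z-y|^q\,\nu(dy)=1,\qquad|z|\le1.\tag{12}$$

This is a classical equilibrium identity (Pólya and Szegő, 1931), which we verify for completeness. For $q=1$, take mass $1/2$ at each endpoint. For $q<1$, put

$$I(z)=\int_{-1}^1|z-y|^q(1-y^2)^{-(1+q)/2}dy.$$

By Fubini's theorem, $I$ is absolutely continuous and may be differentiated under the integral sign. For $|z|<1$, the substitution $y=(z+\eta)/(1+z\eta)$ gives

$$I'(z)=-q(1-z^2)^{(q-1)/2}\int_{-1}^1\operatorname{sign}(\eta)\,|\eta|^{q-1}(1-\eta^2)^{-(1+q)/2}d\eta=0.$$

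So $I$ is constant on $[-1,1]$, and normalising gives (12).

Now choose $\omega\in u^\perp$ orthogonal to no $n_j$, and set

$$g(x)=\int\big|\varepsilon\langle x,u\rangle-y\langle x,\omega\rangle\big|^q\,\nu(dy).\tag{13}$$

Then $g(u)>0$. By (12), $g(x)=|\langle x,\omega\rangle|^q$ whenever $\varepsilon|\langle x,u\rangle|\le|\langle x,\omega\rangle|$. For small $\varepsilon>0$, this covers all the vectors $n_j+au$ with $a\in A_j$.

*The case where every $A_j$ has at most two elements.* We use the following standard fact. For $0<q<2$, each of the two families of functions of $\omega\in u^\perp$,

$$\big(|\langle n_j,\omega\rangle|^q\big)_{j\le k},\qquad\big(\operatorname{sign}\langle n_j,\omega\rangle\,|\langle n_j,\omega\rangle|^{q-1}\big)_{j\le k},\tag{14}$$

is linearly independent on the complement of the hyperplanes $n_j^\perp$. To see this, take a point of $u^\perp$ lying on the $j$-th hyperplane only. Near it, the $j$-th function has no smooth extension, while all the others are smooth.

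For $b\in u^\perp$, let $g_b(x)=|\langle x,u+b\rangle|^q$, so that $g_b(u)=1$. If all the $A_j$ are singletons, take $g=g_0$. Otherwise, let $j$ range over the indices with $A_j=\{a_j,a_j'\}$, $a_j\neq a_j'$, and let $\Phi(b)$ be the vector with coordinates

$$\Phi_j(b)=g_b(n_j+a_ju)-g_b(n_j+a_j'u).$$

It suffices to show that $0$ lies in the convex hull of the range of $\Phi$, since the corresponding finite mixture of the $g_b$ then has the required properties.

Suppose that it does not. By separation, there is a nonzero vector $(c_j)$ with $\sum_jc_j\Phi_j(b)\ge0$ for all $b$. Take $b=R\omega$ with $\omega$ orthogonal to no $n_j$, multiply by $R^{1-q}$, and let $R\to\infty$. This gives

$$\sum_jc_j(a_j-a_j')\operatorname{sign}\langle n_j,\omega\rangle\,|\langle n_j,\omega\rangle|^{q-1}\ge0.$$

The left side is odd in $\omega$, so it vanishes identically. This contradicts the independence of the second family in (14). $\square$

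### 4.5 Proof of Theorem 1

*Necessity.* Suppose that $X\in\mathcal C(V,u,H,\beta)$ has regularity $H_u$ along $u$. For $\chi\not\equiv0$, Lemma 1 gives $\Theta(\Delta u)\sim c\Delta^{2H_u}$, so (5) implies $H_u\ge H$. If $u$ is bracketed and $H_u>1/2$, Proposition 1 with $h=H_u$ implies $H_u\ge H^*$.

For the converse, let $\mathbb S'$ be the unit sphere of $u^\perp$ and $d\omega$ its surface measure (counting measure if $d=2$). There is $c_0>0$ such that

$$|Px|^p=c_0\int_{\mathbb S'}\int_0^\infty(1-\cos r\langle x,\omega\rangle)\,\frac{dr\,d\omega}{r^{1+p}}=c_0\int_{u^\perp}\frac{1-\cos\langle x,\xi\rangle}{|\xi|^{d-1+p}}\,d\xi.$$

Fix a target value $H'\in[H,1)$. The two constructions below cover all the asserted values.

*First construction: $H'\le1/2$, or $u$ is not bracketed.* Put $q=2H'\ge p$ and take $g$ from Lemma 2. Let $\gamma_j$ be the common value of $g(n_j+au)$ for $a\in A_j$. For a bounded function $f$ on $\mathbb S'$, define

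$$\widetilde g(x)=\int_{\mathbb S'}\int_0^\infty(1-\cos r\langle x,\omega\rangle)\,\frac{f(\omega)}{r^{1+q}}\,dr\,d\omega=c_q\int_{\mathbb S'}|\langle x,\omega\rangle|^qf(\omega)\,d\omega,$$

where $c_q>0$. The first family in (14) has an invertible Gram matrix in $L^2(\mathbb S')$. We can therefore choose $f$ in its span so that $\widetilde g(n_j)=\gamma_j$ for all $j$. Since $\widetilde g(x)=\widetilde g(Px)$, we then have $\widetilde g=g$ on all multiples of elements of $V$.

Take $\kappa>0$ with $\kappa\sup|f|\le c_0/2$, and set

$$\theta(x)=\kappa g(x)+\int_{\mathbb S'}\int_0^\infty(1-\cos r\langle x,\omega\rangle)\left\{\frac{c_0}{r^{1+p}}-\frac{\kappa f(\omega)\mathbf 1\{r>1\}}{r^{1+q}}\right\}dr\,d\omega.$$

As $q\ge p$, the expression in braces is at least $c_0r^{-1-p}/2$. Hence $\theta$ is a variogram and $\theta(x)\ge|Px|^p/2$. Moreover,

$$\theta(x)=|Px|^p+\kappa\{g(x)-\widetilde g(x)\}+O(|Px|^2).$$

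For $v\in V$, this gives $\theta(\Delta v)=|Pv|^p\Delta^p+O(\Delta^2)$, which implies (3). Together with the lower bound, it gives regularity $H$ along every $v\ne\pm u$. Finally, $\theta(\Delta u)=\kappa g(u)\Delta^{2H'}$.

*Second construction: $H'\ge H^*$.* We use an operator scaling field in the sense of Biermé et al. (2007), with a singular spectral measure. Put $s=H/H'$, so that $p/2<s\le1-\beta/2$, and define

$$\theta(x)=c_0\int_{u^\perp}\frac{1-\cos\langle x,\xi\rangle\,\cos(\langle x,u\rangle|\xi|^s)}{|\xi|^{d-1+p}}\,d\xi.$$

This is a variogram whose spectral measure is carried by the points $\xi\pm|\xi|^su$. The integrability condition at the origin holds because $2s>p$. By scaling, $\theta(\Delta u)=c\Delta^{p/s}=c\Delta^{2H'}$.

For $v\ne\pm u$, put $\delta=\langle v,u\rangle\Delta^{1-s}$. Substituting $\xi=\eta/\Delta$ gives

$$\theta(\Delta v)-|Pv|^p\Delta^p=c_0\Delta^p\int_{u^\perp}\cos\langle Pv,\eta\rangle\,A(\eta)\,d\eta,\qquad A(\eta)=\frac{1-\cos(\delta|\eta|^s)}{|\eta|^{d-1+p}}.$$

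From $1-\cos z\le z^2/2$ and $|\sin z|\le|z|$, we get

$$|\nabla^iA(\eta)|\le C\delta^2|\eta|^{2s-p-i-(d-1)},\qquad i=0,1,2.$$

Let $\chi_0$ be a smooth compactly supported function equal to one near $0$. Since $2s>p$, the $L^1$ norm of $\chi_0A$ is $O(\delta^2)$. The function $(1-\chi_0)A$ is integrable, and its second derivatives have $L^1$ norm $O(\delta^2)$ because $2s-p-2<0$. Its Fourier transform at the fixed point $Pv\ne0$ is therefore $O(\delta^2)$. Hence

$$\theta(\Delta v)=|Pv|^p\Delta^p+O(\Delta^{p+2(1-s)}).$$

Since $2(1-s)\ge\beta$, this proves (3), as well as regularity $H$ along $v$. $\square$

### 4.6 Proof of Theorem 2

*Upper bound in (i).* Let $w_1,w_2,w_3$ be the sides of a nondegenerate triangle of design points, oriented so that their sum is zero. For $z\in\mathbb R^3$, put

$$T(z)=\inf_{a\ge0,\ n\in\mathbb S}\ \max_i\big|z_i-a|\langle w_i,n\rangle|^p\big|,$$

and write $T_\mu$ for its value at $z_i=\theta_\mu(w_i)$. If $\ell(\mu)=0$, then $\mu$ is carried by two opposite points, so $T_\mu=0$. We claim that in general

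$$T_\mu\ge c_1\,\ell(\mu)^{1/H},\tag{15}$$

where $c_1>0$ depends only on $H$ and the triangle.

Fix $a$ and $n$, and let $u\perp n$ be a unit vector. By continuity, it suffices to consider $n$ such that all $b_i=\langle w_i,n\rangle$ are nonzero. After relabelling and possibly changing the sign of $n$, we have $0<b_1\le b_2$ and $b_3=-(b_1+b_2)$. Also $b_2\ge c$, because $w_1$ and $w_2$ span the plane.

For $\omega\in\mathbb S$, put $x=\langle w_1,\omega\rangle/b_1$, $y=\langle w_2,\omega\rangle/b_2$ and $\lambda=b_1/(b_1+b_2)$. The vector $w_1/b_1-w_2/b_2$ is parallel to $u$ and has length at least $c/b_1$. Thus

$$|x-y|\ge c|\langle u,\omega\rangle|/b_1,\qquad|x|,|y|\le C/b_1,\qquad\lambda(1-\lambda)\ge cb_1.$$

Since $1<p<2$, the function $|\cdot|^p$ is strongly convex on $[-C/b_1,C/b_1]$ with modulus $cb_1^{2-p}$. Therefore

$$\lambda|x|^p+(1-\lambda)|y|^p-|\lambda x+(1-\lambda)y|^p\ge c\,b_1^{1-p}\langle u,\omega\rangle^2.$$

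Multiplying by $(b_1+b_2)b_1^{p-1}$ gives

$$|\langle w_1,\omega\rangle|^p+\Big(\frac{b_1}{b_2}\Big)^{p-1}|\langle w_2,\omega\rangle|^p-\Big(\frac{b_1}{|b_3|}\Big)^{p-1}|\langle w_3,\omega\rangle|^p\ge c\langle u,\omega\rangle^2.$$

The three coefficients are at most one in absolute value, and the left side vanishes at $\omega=n$. Integrating against $\mu$ yields

$$\int\langle u,\omega\rangle^2\mu(d\omega)\le C\max_i\big|\theta_\mu(w_i)-a|b_i|^p\big|.$$

By Hölder's inequality, $\ell(\mu)\le\theta_\mu(u)\le\{\int\langle u,\omega\rangle^2\mu(d\omega)\}^H$. This proves (15).

Let $\widehat\theta_i$ be the average over the $N$ surfaces of the squared difference of the observations at the two ends of $w_i$, minus $2\sigma^2$. It is unbiased for $\theta_\mu(w_i)$, with variance at most $C/N$ uniformly in $\mu$. Reject the hypothesis $\ell(\mu)=0$ when $T(\widehat\theta)>c_1\delta^{1/H}/2$. The function $T$ is $1$-Lipschitz for the maximum norm, so (15) and Chebyshev's inequality give

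$$\mathcal R_N(\delta)\le\frac{C}{N\delta^{2/H}}.$$

*Lower bound in (i).* Let $E$ be the finite set of nonzero vectors among the $t_m$ and the $t_m-t_{m'}$. Since

$$\operatorname{Cov}(X(s),X(t))=\tfrac12\{\theta_\mu(s)+\theta_\mu(t)-\theta_\mu(s-t)\},$$

the law of the data depends only on the values of $\theta_\mu$ on $E$. Choose an orthonormal basis $(n,u)$ with $n$ orthogonal to no element of $E$.

For $0\le\varphi\le\pi/4$, let $\mu_\varphi$ put mass $1/2$ on each of $n\cos\varphi\pm u\sin\varphi$. Then $\ell(\mu_0)=0$. For every unit vector $v$,

$$\theta_{\mu_\varphi}(v)\ge\tfrac12\big(|\langle v,n\rangle|\cos\varphi+|\langle v,u\rangle|\sin\varphi\big)^p\ge\tfrac12\sin^p\varphi.$$

For $x\in E$, the expression for $\theta_{\mu_\varphi}(x)$ is smooth and even in $\varphi$ near $0$. The covariance matrices of one observed surface under $\mu_\varphi$ and $\mu_0$ thus differ by $O(\varphi^2)$, and both are at least $\sigma^2I$. The Kullback–Leibler divergence for $N$ surfaces is therefore $O(N\varphi^4)$.

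Choose $\varphi$ with $\frac12\sin^p\varphi=\delta_N$. The divergence is then $O(N\delta_N^{2/H})$, which tends to zero. Pinsker's inequality gives $\mathcal R_N(\delta_N)\to1$.

*Proof of (ii).* With $E$ and $(n,u)$ as above, take $g$ from (13) with $q=p$ and $\omega=n$. For small $\varepsilon$, it agrees with $|\langle\cdot,n\rangle|^p$ on $E$. It is positive on $\mathbb S$, because $\nu$ is not a point mass. After multiplication by a common small constant, these two functions are $\theta_{\mu'}$ and $\theta_\mu$ for admissible measures with $\ell(\mu')=:\delta_0>0$ and $\ell(\mu)=0$. The data have the same law under both, so $\mathcal R_N(\delta_0)=1$. $\square$
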